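# A Hidden Orbit Flip Limits the Planar Reduction of Calcium Excitability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fifteen years ago, Franci, Drion, Seutin and Sepulchre added a calcium current to the Hodgkin–Huxley model and found a planar phase portrait organized by a transcritical singularity and a saddle-homoclinic loop. Their reduction gives calcium activation exactly the kinetics of potassium activation. We show that "exactly" cannot be relaxed to "nearly". We keep their rate functions and conductances, take the time-scale ratio $\varepsilon$ small, and make calcium activation faster by a factor $1+\delta$. For each small $\varepsilon$ and every sufficiently small $\delta>0$, the model has a topological horseshoe on an interval of currents. The cause is structural: the slow positive feedback that distinguishes the transcritical portrait forces its loop to be an orbit flip. When $\varepsilon\ll\delta\ll1$, chaotic invariant sets persist on an interval of currents of length proportional to $\delta$. On explicit subintervals, every sequence of burst sizes up to a prescribed bound occurs at one and the same current.

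## 1 Introduction

Planar neuron models are obtained by merging gating variables with similar kinetics. Franci, Drion, Seutin and Sepulchre [1] applied this procedure to the Hodgkin–Huxley (HH) model [2] with an additional calcium current, identifying the calcium activation $d$ with the potassium activation $n$. The merged variable is excitatory at low values and inhibitory at high values, and the voltage nullcline crosses itself. Using the theory of Krupa and Szmolyan [3], they located a saddle-homoclinic loop through this crossing. The portrait has since served to classify excitability [4, 5].

Two channel types never have identical kinetics. The natural improvement of [1] would therefore be a tolerance theorem, stating that the planar scenario survives a small difference between the two time constants. Cirillo and Sepulchre [6] came closest to this question. They treated the two gates as independent in a Morris–Lecar model and proved that a singular homoclinic orbit persists under a transversality condition, for a saddle on an attracting sheet of the critical manifold. They also described the singular geometry for a saddle on the repelling sheet, which is the case of [1], and identified the transcritical point as a tangency created by the reduction. They did not determine the dynamics near the loop in that case.

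We show that no such tolerance theorem holds for small time-scale ratios. The counterexample is the model of [1] itself, with calcium activation made arbitrarily slightly faster. By contrast, merging gates is harmless near a nonresonant loop whose saddle has slow *negative* feedback.

Two known mechanisms enter the proofs. The first is the orbit flip, a loop that returns to its saddle along the strong stable direction. Its generic unfolding, including horseshoes, is due to Sandstede [7]; see also Homburg and Krauskopf [8]. Flips have been located numerically in the Hindmarsh–Rose burster [9]. The second is stretching by canards, which produces horseshoes in bursting models [10] and in the forced van der Pol equation [11]. There is also numerical evidence of chaos in the classical HH equations [12]. Our contribution is to show that the transcritical reduction always lies on a flip, to prove that faster calcium unfolds this flip toward chaos in the equations of [1], and to find an explicit chaotic window that survives the singular limit.

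## 2 The reduced model with its calcium kinetics restored

We consider

$$
\begin{aligned}
\dot V&=F(V,n,d)+I,\\
\dot n&=\varepsilon\, r(V)\,(N(V)-n),\\
\dot d&=(1+\delta)\,\varepsilon\, r(V)\,(N(V)-d),
\end{aligned}\tag{1}
$$

with smooth functions satisfying $r>0$ and $N'>0$. The *calcium HH model* is (1) with the functions of [1], listed in Methods. A small $\varepsilon$ is equivalent to a small membrane capacitance.

The mismatch $u=d-n$ obeys

$$
\dot u=-(1+\delta)\,\varepsilon r\,u+\delta\,\dot n. \tag{2}
$$

At $\delta=0$ the plane $u=0$ is invariant and attracting, and it carries the planar model. We write its voltage equation as $\dot V=f(V,n)+I-I_*$, where $f(V,n)=F(V,n,n)+I_*$. In the calcium HH model, $I_*$ is the current at which the voltage nullcline crosses itself. Supplementary Section S.1 verifies this portrait directly from the rate functions.

## 3 The transcritical loop is an orbit flip, not a generic loop

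Suppose that at $I=I_h$ the planar model has a loop $\Gamma$ to a saddle $(V_e,n_e)$ with eigenvalues $\lambda>0>-\alpha$. By (2), the third eigenvalue of (1) at $\delta=0$ is $-\beta$, where $\beta=\varepsilon r(V_e)$. The planar characteristic polynomial is

$$
\chi(s)=(s-f_V)(s+\beta)-\beta N'f_n,\qquad\text{so}\qquad \chi(-\beta)=-\beta N'f_n .
$$

It follows that

$$
\operatorname{sign}(\alpha-\beta)=\operatorname{sign} f_n(V_e,n_e). \tag{3}
$$

The inequality $f_n>0$ characterizes the lower branch of the voltage nullcline, the branch that calcium makes physiological. At a saddle on this branch, the direction discarded by the reduction decays *more slowly* than the stable direction that is kept. The loop therefore lies in the strong stable manifold: it is an orbit flip.

Along $\Gamma$, put

$$
\theta(t)=\int_0^t\varepsilon r\,dt,\qquad E(t)=\exp\Big(-\int_0^t f_V\,dt\Big).
$$

When $\alpha>\beta$, the following integrals over $\mathbb R$ converge:

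$$
J=-\int E\,e^{\theta}\,\dot n\,dt,\qquad K=-\int E\,F_d\,\dot n\,dt .
$$

They measure the effects of the current and of the mismatch on the return of the loop. Throughout, a *horseshoe* is a topological horseshoe on two symbols, as defined in Methods.

**Theorem 1.** *Fix any $\varepsilon>0$ and a planar loop $\Gamma$ of (1) as above.*

*(a) Suppose that $f_n<0$ at the saddle and $\lambda\ne\alpha$. Then a fixed neighborhood of $\Gamma$ contains at most one periodic orbit for all $(\delta,I)$ near $(0,I_h)$.*

*(b) Suppose that $f_n>0$ at the saddle, $n>n_e$ along $\Gamma$, $\lambda>\alpha$ and $JK\neq0$. Put $\gamma=\alpha/(\alpha-\beta)$. Then the loop continues along a smooth curve $I=I_h(\delta)$. There is $\nu_0>0$ such that, for $\nu$ in any compact subset of $(0,\nu_0)$ and all sufficiently small $\delta$ with the sign of $K$, system (1) has a horseshoe at*

$$
I=I_h(\delta)+\nu|\delta|^{\gamma}/J .
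$$

*Its orbits converge to the loop as $\delta\to0$.*

For small $\varepsilon$, the calcium HH model satisfies the hypotheses of (b), with $K>0$ (Supplementary Section S.4). This gives the counterexample.

**Theorem 2.** *In the calcium HH model, for each sufficiently small $\varepsilon>0$ there are $\delta_0,c>0$ and $\gamma>1$ with the following property. For every $\delta\in(0,\delta_0)$, the model has a horseshoe for all currents in an interval of length $c\,\delta^\gamma$.*

## 4 Faster calcium opens a window of irregular bursts

The constants of Theorem 2 depend on $\varepsilon$, and canard phenomena often occupy exponentially thin parameter ranges. We now show that this one survives as $\varepsilon\to0$.

Write $d=n+\delta(n-\ell)$. Then (2) becomes

$$
\dot\ell=(1+\delta)\,\varepsilon r\,(n-\ell). \tag{4}
$$

Thus $\ell$ is a running average of $n$, and for $\delta>0$ a large $\ell$ lowers the calcium current. The mismatch acts as an adaptation variable. It builds up over successive spikes and is erased when the trajectory lingers near the saddle.

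The trajectories constructed below have two kinds of interspike intervals. *Regular* intervals last $(t_*+o(1))/\varepsilon$, for a constant $t_*$. *Pauses* are longer by at least a fixed multiple of $1/\varepsilon$. A *burst* is the group of spikes between two consecutive pauses.

**Theorem 3.** *For the calcium HH model, let $a_1<a_2<\cdots$ be the constants given by (S10); they converge geometrically to a limit $a_\infty>0$. Fix $k\ge1$ and a compact set $\mathcal A\subset(a_k,a_\infty)$. There is $c>0$ such that the following hold whenever*

$$
0<\delta<c,\qquad 0<\varepsilon<c\,\delta,\qquad I=I_*+a\delta,\quad a\in\mathcal A .
$$

*(a) Every sequence in $\{1,\dots,k\}$ is the sequence of burst sizes of some trajectory. Every periodic sequence is realized by a periodic orbit. The spike-to-spike return map has topological entropy at least $\log x_k$, where $x_k$ is the positive root of $x^{-1}+\dots+x^{-k}=1$.*

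*(b) If also $\mathcal A\subset(a_k,a_{k+1})$, the depolarizing branch of the saddle's unstable manifold fires exactly $k+1$ spikes and then remains below $V=6$.*

Here $x_2$ is the golden ratio and $x_k\to2$. Taking $k=2$ gives chaos on an interval of currents of length $\frac12(a_\infty-a_2)\delta$, however small $\varepsilon$ is. Part (b) shows that the mismatch also changes the response to a stimulus just above threshold.

Changing the planar vector field cannot recover the dynamics in (a). An orbit of a planar flow meets a transversal segment in a monotone sequence, so its return map has no horseshoe. In the two-variable hybrid model of [1], every spike resets the state to the same point, so all interspike intervals at a given current are equal.

## 5 Conclusion

The transcritical portrait describes matched kinetics exactly, but for small $\varepsilon$ the dynamics near its loop has no margin against faster calcium activation. By (3), the degeneracy comes from the same sign, $f_n>0$, that gives the portrait its modeling power.

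The results have limits. We do not claim that the chaotic sets attract. Theorems 2 and 3 treat two asymptotic regimes and do not cover every small pair $(\varepsilon,\delta)$. Theorem 1 holds at any $\varepsilon$, but we verify its hypotheses for the calcium HH model only when $\varepsilon$ is small, which is also the regime of the rigorous analysis in [1].

## 6 Methods

### 6.1 Equations and parameters

As in [1], with the pump current absorbed in $I$,

$$
F=-36n^4(V+12)+(0.89-1.1n)\,S(V)-0.3(V-10.6)+2.7d^3(150-V),
$$

where $S(V)=120\,m(V)^3(120-V)$ and $m=\alpha_m/(\alpha_m+\beta_m)$. Also $r=\alpha_n+\beta_n$ and $N=\alpha_n/r$, with

$$
\alpha_m=\frac{0.1(25-V)}{e^{(25-V)/10}-1},\quad \beta_m=4e^{-V/18},\quad
\alpha_n=\frac{0.01(10-V)}{e^{(10-V)/10}-1},\quad \beta_n=\frac{e^{-V/80}}{8}.
$$

All decimal values in the proofs are rounded evaluations of these elementary functions. No numerical integration is used.

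### 6.2 Horseshoes

Let $A$ and $B$ be closed rectangles in a cross-section, each with a chosen pair of opposite sides. Let the return map $P$ be continuous on a compact set $H\subset A$. We say that $A$ *covers* $B$ through $H$ if every path joining the chosen sides in $A$ has a subpath in $H$ whose image joins the chosen sides in $B$.

Coverings compose, so by compactness every infinite chain of coverings is followed by an orbit. If $A$ covers itself through $H$, then $P$ has a fixed point in $H$ [13]. Hence every closed chain is followed by a periodic orbit.

A *horseshoe* is a rectangle that covers itself through two disjoint compact sets. It has infinitely many periodic orbits and entropy at least $\log2$.

# Supplementary material

The letters $c$ and $C$ denote positive constants that may change from line to line.

## S.1 The phase portrait of the calcium HH model

Let $\bar n=0.89/1.1<0.81$.

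**Lemma 1.** *There are a current $I_*$, a voltage $V_c\in(5,6)$ and levels $0.39<N(V_c)<n_s<n_c<n_f<\bar n$ such that the following hold for $V\le120$ and $0.39\le n\le\bar n$.*

*(a) For $n\le n_f$, the zeros of $f(\cdot,n)$ are $V_l\le V_m\le V_r$, and $f$ has signs $+,-,+,-$ from left to right. The zeros are simple, except that $V_l(n_c)=V_m(n_c)=V_c$ and $V_m(n_f)=V_r(n_f)$. For $n>n_f$, only the simple zero $V_l$ remains.*

*(b) At $(V_c,n_c)$ we have $\nabla f=0$ and $f_{VV}>0>f_{nn}$. Moreover, $f(V_c,n)<0$ on all of $[0,\bar n]\setminus\{n_c\}$, and $V_l\le V_c\le V_m$.*

*(c) $N(V_r(n))>n$.*

*(d) For $n<n_c$, the middle branch satisfies $f_n>0$, $V_m<10$ and $V_m'<0$. Its only equilibrium there is $(V_s,n_s)$, where $V_s=V_m(n_s)$.*

**Proof.** *The sodium term.* Write $m=1/(1+e^{-\phi})$. With $y=(25-V)/10$ and $\Lambda(y)=\log((e^y-1)/y)$,

$$
\phi'=\tfrac1{18}+\tfrac1{10}\Lambda'(y),\qquad \phi''=-\tfrac1{100}\Lambda''(y),\qquad \phi'''=\tfrac1{1000}\Lambda'''(y).
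$$

The derivatives $\Lambda',\Lambda'',\Lambda'''$ are the first three cumulants of the density proportional to $e^{yx}$ on $[0,1]$. Hence $0<\Lambda'<1$ and $|\Lambda'''|\le\Lambda''$. The even function $\Lambda''=y^{-2}-(2\sinh(y/2))^{-2}$ decreases for $y>0$, by the classical inequality $(\sinh x/x)^3>\cosh x$. In particular $\Lambda''\le1/12$.

The function $p=S'/S=3(1-m)\phi'-1/(120-V)$ is therefore decreasing, and

$$
\frac{S''}{S}=3(1-m)\phi'^2\,G,\qquad G=3-4m-\frac{2}{(120-V)\phi'}+\frac{\phi''}{\phi'^2}.
$$

We have $G<0$ where $m\ge3/4$. Also $G'\le-4m(1-m)\phi'+\phi'''/\phi'^2$. This is negative for $V\le25$, where $\phi'''\le0$. For $V\ge25$ and $m\le3/4$, we have $m>1/2$, and the bound is at most $-1/24+324/12000<0$. Finally $G(25)\approx0.72$.

So $S$ has a single inflection point $V_i>25$. It is increasing and strictly convex before $V_i$, and strictly concave after it.

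*The crossing.* Put $h=0.89-1.1n$ and $L=36n^4+2.7n^3+0.3$. Then

$$
f_V=hS'-L,\qquad f_n=-144n^3(V+12)+8.1n^2(150-V)-1.1S .
$$

For $n\ge0.39$ these formulas give

$$
f_{nV}<0\ \ (V\le V_i),\qquad f_{nn}<0\ \ (V\ge3),\qquad f_n<0\ \ (V\ge10). \tag{S1}
$$

We use the following values.

| Quantity | Value | Quantity | Value |
|---|---|---|---|
| $f_V(3,\,0.39)$ | $-0.39$ | $N(5)$ | $0.396$ |
| $f_V(5,\,0.42)$ | $-0.064$ | $N(6)$ | $0.412$ |
| $f_V(5.5,\,0.42)$ | $0.19$ | $N(41)$ | $0.8126$ |
| $f_n(5.5,\,0.42)$ | $5.1$ | $p(36)$ | $0.0597$ |
| $f_n(6,\,0.42)$ | $-3.4$ | $p(41)$ | $0.0346$ |

The ratio $L/h$ increases with $n$ and reaches $S'(V_i)$ at some $\hat n\in(0.42,\bar n)$. For $n\ge\hat n$, the function $f(\cdot,n)$ is decreasing. For $n<\hat n$ it has one local minimum, at a point $v(n)\in(3,V_i)$ with $v'>0$, and one local maximum, beyond $V_i$. Call the two extreme values $f_{\min}(n)$ and $f_{\max}(n)$. By (S1),

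$$
f_{\min}''=f_{nn}+f_{nV}v'<0,\qquad f_{\max}'<0 .
$$

The table gives $5<v(0.42)<5.5$, and hence $f_{\min}'(0.42)>0$. Near $\hat n$ we have $v>10$, so $f_{\min}'<0$. Thus $f_{\min}$ has a unique maximum, at some $n_c>0.42$. Choose $I_*$ to make this maximum zero, and set $V_c=v(n_c)>5$. By (S1) and $f_n(6,0.42)<0$, we have $V_c<6$. Therefore $0.39<N(V_c)<n_c$.

Since $f_{\max}(n_c)>0$ and $f_{\max}(\hat n)=f_{\min}(\hat n)<0$, the function $f_{\max}$ has a unique zero $n_f>n_c$. Concavity in $n$ gives $I_*\le-F(V_c,0.42,0.42)<0$, so $f(120,n)<0$. Also $f\to+\infty$ as $V\to-\infty$. This proves (a).

The cubic $f_n(V_c,\cdot)$ has at most two positive roots. It is negative at $0$ and changes from positive to negative at $n_c$. Using $S(6)\approx15.57$, we find $f(V_c,0.42)-f(V_c,0)>1.4$. Hence $n_c$ is the only maximum point of $f(V_c,\cdot)$ on $[0,\bar n]$, which proves (b).

*The right branch.* Write $f=hS-L\,(V-V_0(n))$. Evaluating at $V_l$ gives $V_0<V_l<6$. At $V_r>25$, the relations $f=0$ and $f_V\le0$ give $p(V_r)(V_r-V_0)\le1$. But $p(V)(V-6)$ is at least $19\,p(36)>1$ on $[25,36]$, and at least $30\,p(41)>1$ on $[36,41]$. So $V_r>41$ and $N(V_r)>\bar n$, which proves (c).

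*The middle branch.* Let $n<n_c$. If $V_m(n)\le V_r(n_c)$, then $f(V_m(n),n_c)\ge0=f(V_m(n),n)$. Strict concavity gives $f_n(V_m(n),n)>0$, and (S1) then gives $V_m(n)<10$. By continuity from $n_c$, these inequalities hold for all $n<n_c$. Hence $V_m'=-f_n/f_V<0$. The decreasing function $N(V_m(n))-n$ is positive at $N(V_c)$ and negative at $n_c$, which proves (d). ∎

Fix $V_-$ to the left of the whole left branch. By (a), (b) and Taylor's formula,

$$
f(V,n)\ge c(V-V_c)^2-C(n-n_c)^2\qquad(V_-\le V\le10). \tag{S2}
$$

The equilibrium $(V_s,n_s)$ has $f_V,f_n>0$. It is therefore a saddle, and it persists for $I$ near $I_*$.

## S.2 Trajectories near the singular limit

We use the coordinates $(V,n,\ell)$ of (4) and the slow time $d\theta=\varepsilon r\,dt$. The range $0\le\ell\le1$ is forward invariant, and on it $|d-n|\le\delta$.

Choose $n_1\in(n_c,n_f)$ so close to $n_c$ that $f(V_s,n)>0$ for $n_s<n\le n_1$. Fix any $n_0\in(n_s,n_c)$, and define

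$$
\Sigma=\{n=n_1,\ V_-\le V\le V_c,\ 0\le\ell\le1\},\qquad R=[V_-,V_s]\times[n_0,n_1].
$$

In $R$ we have $\dot n<0$, because $N(V)\le n_s$. Let $\sigma$ be the level of $n$ at which an orbit from $\Sigma$ leaves $R$. We say that the orbit *fires* if it leaves at $V=V_s$, and we call $D\subset\Sigma$ the set of points that fire.

The *singular path with jump level* $\sigma\in(n_s,n_c]$ descends the left branch from $n_1$ to $n_c$, then the middle branch to $\sigma$. It jumps to the right branch, climbs to $n_f$, jumps to the left branch and descends to $n_1$. On the branches $dn/d\theta=N(V)-n$, and the jumps take no slow time.

**Lemma 2.** *Let $(\varepsilon,\delta,I)\to(0,0,I_*)$, with $\varepsilon>0$ and $\delta\ge0$.*

*(a) The function $\sigma$ is continuous and $D$ is compact. Orbits from $D$ return to $\Sigma$ after one spike, and the return map $P:D\to\Sigma$ is continuous.*

*(b) Uniformly on $\Sigma$, we have $\sigma\le n_c+o(1)$, and after an initial horizontal segment orbits follow the left branch down to $n_c$. Orbits from $D$ follow the whole singular path with jump level $\min(\sigma,n_c)$. The errors in the path, in $n(\theta)$, and in the elapsed values of $\theta$ and $\varepsilon t$ are $o(1)$.*

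*(c) The depolarizing branch of the saddle's unstable manifold jumps horizontally to the right branch with $\ell=n_s+o(1)$, and then follows the right and left branches to $\Sigma$.*

**Proof.** The flow enters $R$ through its top and left sides and leaves transversally through the other two. This gives the claims on $\sigma$ and $D$.

Place small boxes around the crossing and the fold, and thinner tubes $|V-V_b(n)|\le\eta$ around the remaining parts of the branches $b=l,m,r$. Outside these sets, once the parameters are close enough to their limit, $\dot V$ has the sign of $f$ and is bounded away from zero, while $\dot n=O(\varepsilon)$. Orbits there move almost horizontally and need only bounded time $t$. They cross the sides of the left and right tubes inward, and those of the middle tube outward.

In the two boxes, and in the tubes along the singular path with $n\ge n_0$, the speed $dn/d\theta$ is close to its singular value. By Lemma 1 that value is bounded away from zero.

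An orbit from $\Sigma$ therefore descends the left tube and passes through the crossing box. It may then descend the middle tube for a while. If it departs to the left, it is trapped in the left tube and does not fire. If it departs to the right, it crosses $V=V_s$ at nearly the same level, unless it reaches $n_0$ first.

After firing, the orbit climbs the right tube. Since $n$ increases in the fold box, it leaves that box into the region $f<0$, joins the left tube and meets $\Sigma$ transversally. Shrinking the boxes and tubes proves (a) and (b).

At the saddle, one eigenvalue tends to $f_V>0$. The other two, divided by $\varepsilon r$, tend to $-1$ and $-1-N'f_n/f_V$. The unstable manifold is thus a strong unstable manifold that depends continuously on the parameters down to $\varepsilon=0$, where it is horizontal. The preceding argument then gives (c). ∎

## S.3 Unfolding the orbit flip

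**Proof of Theorem 1(a).** We use Shilnikov's theorem [14, Chapter 13] in the following form. Consider a loop in $\mathbb R^3$ to a saddle with eigenvalues $\lambda>0>-\alpha>-\beta$, where $\lambda\neq\alpha$. Suppose that the loop returns tangent to the $-\alpha$ direction. Suppose also that an invariant surface containing the unstable manifold, and tangent at the saddle to the $\lambda$ and $-\alpha$ directions, is transverse to the stable manifold along the loop. Then nearby systems have at most one periodic orbit in a fixed neighborhood of the loop.

Here (3) gives the eigenvalue order, and $\Gamma$ lies in the plane $u=0$. That plane is the required surface. It is transverse to the stable manifold near the saddle, and hence along $\Gamma$ by invariance. ∎

**Proof of Theorem 1(b).** The return map will have the known orbit-flip form [7, 8]. We derive it in order to identify the signs of its coefficients. Write $\pi=(\delta,I)$.

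*Step 1: local coordinates.* Diagonalize the linear part at the saddle, and straighten the unstable, stable and strong stable manifolds. This gives coordinates $(x,y,z)$, smooth in $\pi$, in which these manifolds are the $x$-axis, the plane $x=0$ and the $y$-axis. At $\delta=0$ both axes lie in $u=0$, so we may take $z=u$ there. Orient the axes so that $\Gamma$ leaves along $x>0$ and returns along $y>0$.

After division of the vector field by a positive function equal to $1$ at the saddle,

$$
\dot x=\lambda_\pi x,\qquad \dot y=(-\alpha_\pi+b_{11})y+b_{12}z,\qquad \dot z=(-\beta_\pi+b_{22})z+\delta\,b_{21}xy. \tag{S3}
$$

The $b_{ij}$ are smooth, and $b_{11},b_{12},b_{22}$ vanish at the origin. The last term has the stated form because $\dot z|_{z=0}$ vanishes when any of $\delta,x,y$ does. Along $\Gamma$, the new and old times differ by an amount that converges at both ends.

Fix a small $\rho>0$ and use the sections $\Sigma_{\rm in}=\{y=\rho\}$ and $\Sigma_{\rm out}=\{x=\rho\}$. The unstable manifold returns to $\Sigma_{\rm in}$ at $x=\mu(\pi)$, $z=\delta\zeta(\pi)$, where $\mu$ and $\zeta$ are smooth. Put $\zeta_0=\zeta(0,I_h)$.

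A planar eigenvector with eigenvalue $s$ satisfies $(s+\beta)v_n=\beta N'v_V$. Since $n>n_e$ on $\Gamma$ and $\alpha>\beta$, the positive $x$-axis has $(V,n)$-signs $(+,+)$, and the positive $y$-axis has signs $(-,+)$.

*Step 2: splitting of the loop.* For a solution $v=(v_V,v_n,v_u)$ of the variational equation along $\Gamma$, put

$$
W_v=E\,e^\theta\,(\dot V v_n-\dot n\,v_V).
$$

We have $v_u(t)=v_u(0)e^{-\theta}$ and $\dot W_v=-Ee^\theta\dot nF_d\,v_u$. Hence

$$
W_v(+\infty)=W_v(-\infty)+K\,v_u(0). \tag{S4}
$$

Adding a multiple of the flow direction to $v$ changes neither $W_v$ nor $v_u$, so the time change of Step 1 does not affect (S4).

The functional $W_v(+\infty)$ vanishes on solutions tangent to the stable manifold. It therefore equals $c_0v_x$, with $v_x$ evaluated at $\Sigma_{\rm in}$. The constant $c_0$ is positive. Indeed, if $v_x>0$, then $v$ grows like $e^{\lambda t}$ with signs $(+,+)$, while $Ee^\theta(\dot V,\dot n)$ decays like $e^{-\lambda t}$ with signs $(+,-)$.

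The same computation, with $F_dv_u$ replaced by $1$, gives the Melnikov formula $c_0\,\partial_I\mu=J$. The implicit function theorem yields the curve $I_h(\delta)$. At the currents in the statement,

$$
c_0\mu=(\nu+o(1))\,|\delta|^\gamma. \tag{S5}
$$

*Step 3: the mismatch always unfolds the flip.* On the loop at $I=I_h(\delta)$, equation (2) shows that, as $\delta\to0$,

$$
u/\delta\to U(t)=e^{-\theta(t)}\int_{-\infty}^te^{\theta}\dot n\,dt .
$$

Since $\alpha>\beta$, integration by parts gives

$$
\lim_{t\to\infty}e^\theta U=-\int_{-\infty}^\infty\varepsilon r\,e^\theta\,(n-n_e)\,dt<0 .
$$

On the local stable manifold, $u=z+\delta\,O(|y|+|z|)$. By (S3), $\lim z/\delta$ equals $\zeta_0$ times a positive function. Thus $U$ equals $\zeta_0$ times a positive function, up to $O(e^{-\alpha t})$. It follows that $\zeta_0<0$.

*Step 4: passage near the saddle.* Define $\tau_\delta$ by $|\delta|e^{(\alpha-\beta)\tau_\delta}=1$, so that $e^{-\alpha\tau_\delta}=|\delta|^\gamma$. Consider points of $\Sigma_{\rm in}$ with

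$$
x=\rho\,e^{-\lambda_\pi\tau},\qquad \tau=\tau_\delta+s,\qquad z=\delta Z_0,
$$

where $(s,Z_0)$ ranges over a fixed compact set. They reach $\Sigma_{\rm out}$ at time $\tau$. The eigenvalues vary by $O(\delta)$ and $\delta\tau\to0$, so dropping the subscript $\pi$ in an exponential costs only a factor $1+o(1)$.

The variables $Y=e^{\alpha_\pi t}y$ and $Z=e^{\beta_\pi t}z/\delta$ satisfy

$$
\dot Y=b_{11}Y+b_{12}\,\delta e^{(\alpha_\pi-\beta_\pi)t}Z,\qquad
\dot Z=b_{22}Z+b_{21}\,x\,e^{-(\alpha_\pi-\beta_\pi)t}Y .
$$

For small $\rho$ we have $|y|+|z|\le Ce^{-\beta t/2}$. All four coefficients are then bounded by $C(e^{-\beta t/2}+e^{-\lambda(\tau-t)/2})$, and the last tends to zero in $L^1$. By Gronwall's inequality, $Y$ and $Z$ are bounded.

On $[0,\tau/2]$, both off-diagonal coefficients tend to zero in $L^1$, and the diagonal ones converge in $L^1$ to their values on the incoming arc of $\Gamma$. Hence $Y(\tau/2)\to c_1$ and $Z(\tau/2)\to c_2Z_0$, with constants $c_1,c_2>0$.

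On $[\tau/2,\tau]$, use the time $t'=t-\tau$. The coefficients converge in $L^1$ to their values on the outgoing arc, with $\delta e^{(\alpha_\pi-\beta_\pi)t}$ replaced by $\operatorname{sign}(\delta)\,e^{(\alpha-\beta)(s+t')}$. Undoing the scaling gives, uniformly in $(s,Z_0)$,

$$
|\delta|^{-\gamma}(y,z)(\tau+t')\to c_1e^{-\alpha s}\,v^1(t')+c_2\operatorname{sign}(\delta)\,Z_0\,e^{-\beta s}\,v^2(t').
$$

Here $v^1$ and $v^2$ are the variational solutions whose $(y,z)$-components satisfy, as $t'\to-\infty$,

$$
v^1=\big(e^{-\alpha t'}(1+o(1)),\ 0\big),\qquad v^2=\big(o(e^{-\alpha t'}),\ e^{-\beta t'}(1+o(1))\big).
$$

As $t\to-\infty$, the vector $Ee^\theta(\dot V,\dot n)$ is asymptotic to $e^{\alpha t}$ times a vector with signs $(+,+)$. Hence $W_{v^1}(-\infty)>0$ and $W_{v^2}(-\infty)=0$. Also $v^1_u=0$ and $v^2_u>0$.

Now expand the smooth map from $\Sigma_{\rm out}$ to $\Sigma_{\rm in}$ to first order, and use (S4) and (S5). There are constants $A,B>0$ such that

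$$
c_0\,x_{\rm new}=|\delta|^\gamma\big[\nu+Ae^{-\alpha s}+B|K|Z_0\,e^{-\beta s}+o(1)\big],\qquad z_{\rm new}/\delta=\zeta_0+o(1). \tag{S6}
$$

*Step 5: the horseshoe.* The function $\Phi(s)=Ae^{-\alpha s}-B|K\zeta_0|e^{-\beta s}$ tends to $+\infty$ as $s\to-\infty$, and to zero from below as $s\to+\infty$. Let its minimum be $\Phi(s_0)=-\nu_0<0$. For $\nu$ in a compact subset of $(0,\nu_0)$, choose $s_-<s_0<s_+$ with $\nu+\Phi(s_\pm)>0$.

Let $Q=\{s_-\le s\le s_+,\ |Z_0-\zeta_0|\le\eta\}$, with chosen sides $s=s_\pm$. For small $\eta$ and $\delta$, (S6) gives $x_{\rm new}\ge c|\delta|^\gamma$ on both sides and $x_{\rm new}<0$ on $s=s_0$. It also gives $|z_{\rm new}/\delta-\zeta_0|<\eta$.

On $Q$ itself, $0<x\le Ce^{-\lambda\tau_\delta}=o(|\delta|^\gamma)$, because $\lambda>\alpha$. So $Q$ covers itself through each of the two disjoint compact parts of $Q\cap P^{-1}(Q)$ on either side of $s=s_0$, where $P$ is the return map to $\Sigma_{\rm in}$. As $\delta\to0$, $Q$ shrinks to a point of $\Gamma$. ∎

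## S.4 The saddle-homoclinic loop of the calcium HH model

The existence part of the next lemma recovers the loop of [1]. We include a short shooting argument so that no hypothesis rests on a figure.

**Lemma 3.** *For small $\varepsilon$, the planar calcium HH model has a loop at a current $I_h=I_*+o(1)$ that satisfies the hypotheses of Theorem 1(b), with $J>0$ and $K>0$.*

**Proof.** *Existence.* Let $(V_e,n_e)$ be the saddle at a current $I$ near $I_*$. By Lemma 2(c), its unstable manifold makes one spike and enters the box $[V_-,V_e]\times[n_e,n_1]$ from above. In this box $\dot n<0$, except at the saddle in its corner. On the right side $\dot V>0$, again except at the corner. So the orbit either leaves transversally through the right side or the bottom, or converges to the saddle. Both kinds of exit are open conditions on $I$.

Fix a small $\eta>0$. At $I=I_*+\eta$, (S2) gives $\dot V\ge\eta/2$ in a fixed band around $n_c$, so for small $\varepsilon$ the exit is on the right. At $I=I_*-\eta$, Lemma 1(b) gives $\dot V<0$ on $V=V_c$, so the exit is at the bottom. Some intermediate current therefore has a loop, and $n>n_e$ along it. At the saddle, $f_n>0$ and $\lambda-\alpha=f_V-\varepsilon r>0$.

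*Signs.* Let $\omega$ be either $e^\theta$ or $F_d$; both are positive. We must show that $\int E\omega\dot n\,dt<0$. Mark three times on the loop:

- $t=0$, when the first jump reaches a small fixed distance from the saddle;
- $t_1$, when the leftward jump crosses $V=V_c$;
- $t_2$, when the loop reaches $\Sigma$.

Then $t_2=O(1/\varepsilon)$ and $t_2-t_1\ge c/\varepsilon$. The weight $\omega$ is bounded above for $t\le t_2$ and bounded away from zero on $[0,t_2]$.

For $t\le0$ we have $f_n\ge c$, and the variational equation has positive off-diagonal entries. Hence $\dot V,\dot n>0$ there. The identity $\frac{d}{dt}(E\dot V)=Ef_n\dot n$ gives

$$
0\le\int_{-\infty}^0E\omega\dot n\,dt\le C\dot V(0)\le C=C\,E(0).
$$

On the right branch $f_V\le0$. So for each $\eta>0$ we have $f_V\le\eta$ on $[0,t_1]$, except during a time bounded independently of $\varepsilon$. It follows that $E(t)\le e^{o(1/\varepsilon)}E(t_1)$ on $[0,t_1]$, and therefore

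$$
\Big|\int_{-\infty}^{t_1}E\omega\dot n\,dt\Big|\le e^{o(1/\varepsilon)}E(t_1).
$$

For $t>t_1$ we have $\dot n<0$. On $[t_1,t_2]$ we have $f_V\le-c$, except during a bounded time. Keeping only the interval $[t_2-1,t_2]$, we obtain

$$
-\int_{t_1}^\infty E\omega\dot n\,dt\ge c\,\varepsilon\,e^{c/\varepsilon}E(t_1).
$$

This term dominates for small $\varepsilon$. ∎

**Proof of Theorem 2.** Apply Theorem 1(b) to the loop of Lemma 3, with $\nu\in[\nu_0/3,\,2\nu_0/3]$. ∎

## S.5 The window of irregular bursts

Along a singular path, (4) reduces to $d\ell/d\theta=n-\ell$. Each arc therefore acts on $\ell$ by an increasing affine map. We need three such maps:

- $\Pi$, for the descent of the left branch from $n_1$ to $n_c$;
- $X_\sigma$, for the descent of the middle branch from $n_c$ to $\sigma$, followed by the climb of the right branch back to $n_c$ (the identity if $\sigma\ge n_c$);
- $T$, for the climb of the right branch from $n_c$ to $n_f$, followed by the descent of the left branch to $n_c$.

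Use $\xi=\Pi(\ell)$ as a coordinate on $\Sigma$. By Lemma 2(b), uniformly on $D$,

$$
\xi\circ P=T(X_\sigma(\xi))+o(1). \tag{S7}
$$

We have $T(\xi)=\xi_\infty+q(\xi-\xi_\infty)$, where

$$
q=\exp\Big(-\int_{n_c}^{n_f}\Big[\frac1{N(V_r(n))-n}+\frac1{n-N(V_l(n))}\Big]dn\Big)\in(0,1). \tag{S8}
$$

The fixed point $\xi_\infty$ is a weighted mean of $n$ along the cycle, so $\xi_\infty>n_c$.

Let $\xi_0\in(n_s,n_c)$ be the value of $\ell$ obtained by starting from $\ell=n_s$ and climbing the right branch from $n_s$ to $n_c$. As $\sigma\downarrow n_s$, the descent takes unbounded time and drives $\ell$ to $n_s$. Hence, uniformly for $\xi\in[0,1]$,

$$
X_\sigma(\xi)\to\xi_0\quad(\sigma\downarrow n_s),\qquad X_\sigma(\xi)\to\xi\quad(\sigma\uparrow n_c). \tag{S9}
$$

Put $\kappa=F_d(V_c,n_c,n_c)>0$ and $\xi_k=T^k\xi_0$. The constants of Theorem 3 are

$$
a_k=\kappa(\xi_k-n_c)=a_\infty-\kappa q^k(\xi_\infty-\xi_0),\qquad a_\infty=\kappa(\xi_\infty-n_c). \tag{S10}
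$$

For $I=I_*+a\delta$, define the threshold $\xi_*=n_c+a/\kappa$.

**Lemma 4.** *Fix $\eta>0$. Let $\delta\to0$ and $\varepsilon/\delta\to0$, with $a$ bounded. Uniformly on $\Sigma$, an orbit with $\xi\le\xi_*-\eta$ fires with $\sigma=n_c+o(1)$. An orbit with $\xi\ge\xi_*+\eta$ stays in $V\le V_c$ forever, and so has $\sigma=n_0$.*

**Proof.** By the mean value theorem,

$$
\dot V=f(V,n)+\delta\,[a+\bar F_d\,(n-\ell)],
$$

where $\bar F_d$ is $F_d$ at an intermediate point. When the descending orbit is near the level $n_c$, Lemma 2 gives $\ell=\xi+O(|n-n_c|)+o(1)$. The bracket then equals

$$
\kappa(\xi_*-\xi)+O(|V-V_c|+|n-n_c|)+o(1).
$$

Suppose that $\xi\le\xi_*-\eta$. By (S2), in a band $|n-n_c|\le c\sqrt\delta$ of $R$ we have $\dot V\ge c\,((V-V_c)^2+\delta)$. While it stays in the band, the orbit needs time at most $C\delta^{-1/2}$ to reach $V_s$. Crossing the band takes time at least $c\sqrt\delta/\varepsilon$, which is longer because $\varepsilon/\delta\to0$. So the orbit fires with $\sigma\ge n_c-c\sqrt\delta$, and Lemma 2(b) gives the matching upper bound.

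Suppose that $\xi\ge\xi_*+\eta$. As long as $V\le V_c$, the orbit passes only once through a small fixed band around $n_c$, because $N(V_c)<n_c$. If it met $V=V_c$ in this band, the bracket would be negative and $f\le0$. Outside the band, $f(V_c,n)\le-c$ by Lemma 1(b). In both cases $\dot V<0$, so the orbit never crosses $V=V_c$. ∎

**Proof of Theorem 3.** All choices below can be made uniformly for $a\in\mathcal A$.

The condition $a_k<a<a_\infty$ means $\xi_k<\xi_*<\xi_\infty$. It gives

$$
\xi_1<T^{-(k-1)}\xi_*<\dots<T^{-1}\xi_*<\xi_*<T\xi_*<\xi_\infty .
$$

Both $\xi_1$ and $\xi_\infty$ lie in $\Pi((0,1))$. Define rectangles

$$
B_j=\{|\xi-T^{-j}\xi_*|\le(2/q)^j\eta\}\subset\Sigma,\qquad 0\le j<k,
$$

whose chosen sides are those of constant $\xi$. Take $\eta$ so small that the rectangles are disjoint and their $\xi$-ranges lie strictly between $\xi_1$ and $T(\xi_*-\eta)$.

By (S9), we can choose $n_s<n_0<n_2<n_c$ such that, on $B_0$, the value $TX_{n_0}(\xi)$ lies below all these ranges and $TX_{n_2}(\xi)$ lies above them. Use this $n_0$ to define $R$. Finally, take $\delta$ and $\varepsilon/\delta$ small.

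For $j\ge1$, Lemma 4 shows that all of $B_j$ fires with $\sigma=n_c+o(1)$. By (S7), $\xi\circ P=T\xi+o(1)$ there. The image under $T$ of the range of $B_j$ is concentric with that of $B_{j-1}$ and twice as long. So $B_j$ covers $B_{j-1}$.

Now take a path joining the chosen sides of $B_0$. By Lemma 4, the continuous function $\sigma$ runs along it from $n_c+o(1)$ to $n_0$. On some subpath it runs from $n_2$ to $n_0$ and lies strictly between these values at interior points. Every interior point fires, so the subpath lies in the compact set $H=B_0\cap D\cap\{\sigma\le n_2\}$. By (S7), its image crosses every $B_j$. Thus $B_0$ covers each of $B_0,\dots,B_{k-1}$ through $H$.

By Lemma 2(b), a passage from $B_j$ with $j\ge1$ gives a regular interspike interval. A passage from $H$ includes an excursion down to $n_2$ or lower, and gives a pause. The chain

$$
B_0\to B_{j-1}\to B_{j-2}\to\dots\to B_0
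$$

therefore produces a burst of exactly $j$ spikes, for any $j\in\{1,\dots,k\}$. These chains can be concatenated freely, and Section 6.2 supplies the trajectories and the periodic orbits. The covering graph has one first-return loop at $B_0$ of each length $1,\dots,k$, so its entropy is $\log x_k$. Since the rectangles are disjoint, this proves (a).

For (b), we have $\xi_k<\xi_*<\xi_{k+1}$. By Lemma 2(c), the unstable manifold reaches $\Sigma$ after its first spike with $\xi=\xi_1+o(1)$. By Lemma 4 and (S7), it fires again after each of its first $k$ arrivals, and its $j$-th arrival has $\xi=\xi_j+o(1)$. After spike $k+1$ it arrives above the threshold $\xi_*$, and from then on it stays in $V\le V_c<6$. ∎

## References

[1] A. Franci, G. Drion, V. Seutin and R. Sepulchre. A novel phase portrait to understand neuronal excitability. arXiv:1112.2588, 2011.

[2] A. L. Hodgkin and A. F. Huxley. A quantitative description of membrane current and its application to conduction and excitation in nerve. *J. Physiol.* 117, 1952.

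[3] M. Krupa and P. Szmolyan. Extending slow manifolds near transcritical and pitchfork singularities. *Nonlinearity* 14, 2001.

[4] A. Franci, G. Drion and R. Sepulchre. An organizing center in a planar model of neuronal excitability. *SIAM J. Appl. Dyn. Syst.* 11, 2012. arXiv:1204.5686.

[5] A. Franci, G. Drion, V. Seutin and R. Sepulchre. A balance equation determines a switch in neuronal excitability. *PLoS Comput. Biol.* 9, 2013. arXiv:1209.6445.

[6] G. I. Cirillo and R. Sepulchre. The geometry of rest–spike bistability. *J. Math. Neurosci.* 10, 2020. arXiv:1904.12161.

[7] B. Sandstede. *Verzweigungstheorie homokliner Verdopplungen.* PhD thesis, Universität Stuttgart, 1993.

[8] A. J. Homburg and B. Krauskopf. Resonant homoclinic flip bifurcations. *J. Dynam. Differential Equations* 12, 2000.

[9] D. Linaro, A. Champneys, M. Desroches and M. Storace. Codimension-two homoclinic bifurcations underlying spike adding in the Hindmarsh–Rose burster. *SIAM J. Appl. Dyn. Syst.* 11, 2012. arXiv:1109.5689.

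[10] D. Terman. Chaotic spikes arising from a model of bursting in excitable membranes. *SIAM J. Appl. Math.* 51, 1991.

[11] R. Haiduc. Horseshoes in the forced van der Pol system. *Nonlinearity* 22, 2009.

[12] J. Guckenheimer and R. A. Oliva. Chaos in the Hodgkin–Huxley model. *SIAM J. Appl. Dyn. Syst.* 1, 2002.

[13] D. Papini and F. Zanolin. Fixed points, periodic points, and coin-tossing sequences for mappings defined on two-dimensional cells. *Fixed Point Theory Appl.*, 2004.

[14] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part II.* World Scientific, 2001.
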